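# HOW MUCH CAN LOCAL COEFFICIENTS WRITE INTO A FEDERATED MODEL?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In local coefficient optimization, a server uses a small validation set to tune the weights of $N$ strongly convex clients. When the inner loop is short and warm-started, the model depends on the whole history of these weights. We ask how much that history can write into the model.

Let $\kappa$ be the condition number and $R$ the natural radius of the problem. Fixed coefficients produce a set of models of Gaussian width $O(R\sqrt{\log N})$. We prove that moving coefficients reach a set of width at most $2R\sqrt{\kappa\log N}$, however long the training and however small the step size. This is tight up to a constant once $N\gtrsim\log^2\kappa$ and the dimension is at least $\kappa\log N$. We construct quadratic clients whose fixed-coefficient models form a line segment, yet for which a schedule stores any $\Omega(\kappa\log N)$ bits in the model. These bounds determine the worst-case validation overfitting of a coefficient schedule.

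## 1 INTRODUCTION

The paper *Local Coefficient Optimization in Federated Learning* (Anonymous), which we call LCO, chooses client weights by solving

$$\min_{x\in\mathcal X} f_0(w^*(x)),\qquad w^*(x)=\arg\min_{w\in\mathbb R^d}\sum_{i=1}^N x^{(i)}f_i(w). \tag{1}$$

Here $\mathcal X$ is the probability simplex and $f_0$ is the server's validation loss. The client losses are $\mu$-strongly convex and $L$-smooth. Their gradients are bounded by $D_w$, but only on the set
$$\mathcal P=\{w^*(x):x\in\mathcal X\}.$$
We write $\kappa=L/\mu$ and $R=D_w/\mu$.

In problem (1), the validation data influence the model through $N$ numbers. An algorithm, however, takes only $K$ steps on $w$ between updates of $x$, and it never resets $w$. The analysis in LCO takes $K$ large, while its vision experiments take $K=1$. With a short inner loop, the relevant object is the controlled iteration

$$w_{t+1}=w_t-\eta\sum_{i=1}^N x_t^{(i)}\nabla f_i(w_t),\qquad x_t\in\mathcal X. \tag{2}$$

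We call $(x_t)$ a *schedule*. Let $\mathcal S_t$ be the set of values of $w_t$ over all schedules, from a fixed start $w_0\in\mathcal P$, and let $\mathcal S=\bigcup_t\mathcal S_t$. Our question is:

> How much larger than $\mathcal P$ can $\mathcal S$ be?

We measure size by the Gaussian width
$$\omega(A)=\mathbb E\sup_{w\in A}\langle g,w\rangle,\qquad g\sim\mathcal N(0,I_d),$$
which controls how much a choice from $A$ can overfit a Lipschitz validation loss.

Iteration (2) remembers about $1/(\eta\mu)$ past coefficient vectors. Counting them therefore gives no bound as $\eta\to0$. On the other hand, every step is a contraction, and using a client again tends to erase what it wrote before. We show that the true worst-case capacity is of order $\kappa\log N$, at every step size $\eta\le1/L$.

Our results are the following.

- **Upper bound.** We prove $\omega(\mathcal S)\le2R\sqrt{\kappa\log N}$. The main tool is a Gaussian comparison inequality for switching among $N$ gradient steps.
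- **Matching lower bound.** For $N\ge24(\log_2\kappa)^2$, there are quadratic clients for which $\mathcal P$ is a segment while $\omega(\mathcal S)\gtrsim R\sqrt{\min\{d,\kappa\log N\}}$.
- **Source of the gap.** The factor $\sqrt\kappa$ disappears if the coefficients are fixed, or if the gradient bound holds along all trajectories. In the latter case we obtain the sharp constant.
- **Validation.** With $m$ validation samples and a $G$-Lipschitz loss, the worst-case overfitting of a schedule has order $GR\min\{1,\sqrt{\min\{d,\kappa\log N\}/m}\}$ in the regime of the lower bound.

## 2 RELATED WORK

### 2.1 Learning Weights from a Validation Set

For fixed mixture weights, Mansour et al. (2021) bound the cost of selection by $\tilde O(\sqrt{N/m})$. Bao et al. (2021) give stability bounds for unrolled bi-level methods, in which the model is a function of the final hyperparameter. Neither result covers models that depend on the history of the weights.

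Vicol et al. (2022) observed that warm-started inner solutions can encode much information about the outer objective, even when the outer variable has low dimension. Their inner problems have many minimizers. We show that such encoding is possible with unique minimizers and client weights alone, and we determine its extent. Ivanova & Ablin (2023) and Das et al. (2026) study optimization failures of warm-started reweighting. Shumailov et al. (2021) show experimentally that data order alone can manipulate training.

### 2.2 The Set of All Gradient Iterates

The closest bound is due to Park et al. (2022); see also Sachs et al. (2023). When each step uses one of $N$ contractions, they cover the long-run iterates by listing the last few choices. For (2), their cover and Dudley's integral give width $O(R\sqrt{\log N/(\eta\mu)})$. This has the order of our bound at $\eta=1/L$, but it diverges as $\eta\to0$, and it treats only schedules that use one client at a time. Our upper bound removes both restrictions, and our lower bound shows that it is optimal.

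Several earlier ideas enter the proofs. Our comparison inequality combines the usual exponential-moment bound for a finite maximum with the injectivity of monotone perturbations of the identity (Minty, 1962). Gaussian changes of variables under monotone shifts are treated by Üstünel & Zakai (2000). Turning a vector by many small projections is classical and underlies constructions of divergent products of projections (Kopecká & Paszkiewicz, 2017). We organize such turns by the binary merging of Bentley & Saxe (1980). The loss in our validation lower bound adapts a construction of Feldman (2016).

## 3 SCHEDULE DESIGN

This section constructs clients and a schedule that store $n=2^Jb$ bits. Here $J\ge0$ and $b\ge1$ are integers, and we assume $\kappa\ge10$, $2^J\le\kappa$, $d\ge2n+2$ and $0<\eta\le1/L$. The three propositions are proved in Appendix B.

Let $Y$ be the orthogonal complement of the coordinate vectors $e_1,e_2$. Inside $Y$, choose disjoint coordinate blocks $E_0,\dots,E_J$, orthogonal to $e_3$, with $\dim E_j=2^jb$. We call them *registers*. A register is *empty* if the model's component in it is zero. In total we use $3+(2^{J+1}-1)b\le2n+2$ coordinates.

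Each client has the form $f_i(w)=\frac12(w-p_i)^\top H_i(w-p_i)$. Client 1, the *loader*, has
$$p_1=-\frac R4e_1,\qquad H_1=\mu\begin{pmatrix}3&-1&0\\-1&3&-1\\0&-1&3\end{pmatrix}\oplus\mu I.$$
Every other client is specified by an orthogonal projector $Q$ on $Y$, and has
$$p_Q=0,\qquad H_Q=\mu\begin{pmatrix}3&-1\\-1&3\end{pmatrix}\oplus\big(\mu I_Y+(L-\mu)Q\big).$$
The client with $Q=0$ is called *idle*.

**Proposition 1.** *These clients are $\mu$-strongly convex and $L$-smooth. The set $\mathcal P$ is the segment $[0,p_1]$, and all client gradients on it have norm at most $D_w$. Starting from $0$, after $\lfloor1/(\eta\mu)\rfloor+2$ loader steps, the $Y$-component of the model is $y_0e_3$ with $y_0\ge e^{-4}R/8$.*

The coordinate $e_3$ thus vanishes on $\mathcal P$ but can be loaded during training. After loading we use only the clients $H_Q$, so the $Y$-component evolves on its own.

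**Proposition 2.** *There is $\gamma\in[e^{-3/\kappa},1]$ such that, for each $Q$, a suitable mixture of client $Q$ and the idle client, held for $\lceil1/(\eta L)\rceil$ steps, acts on $Y$ as $\gamma(I-Q/2)$.*

We call this an *operation*. Apart from the common factor $\gamma$, one operation can turn a whole subspace through an angle $\phi$ while losing only a fraction $O(\phi^2)$ of its length.

**Proposition 3.** *Let $U,V:\mathbb R^k\to Y$ be linear isometries with orthogonal ranges, and put $U_\alpha=(\cos\alpha)U+(\sin\alpha)V$. For $0<\phi\le1/3$ there is $c(\phi)\in[e^{-4\phi^2},1]$ with the following property. For every $\alpha$, some orthogonal projector $Q$ with range in $\operatorname{ran}U\oplus\operatorname{ran}V$ satisfies*
$$(I-Q/2)U_\alpha=c(\phi)U_{\alpha+\phi}.$$

We use two families of these projectors.

- **Writers.** For each $\sigma\in\{\pm1\}^b$, take $k=1$, $U=e_3$, $V=\sigma/\sqrt b\in E_0$, $\alpha=0$ and angle $\phi_0=2^{-J/2}/3$.
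- **Movers.** For each $j\in\{1,\dots,J\}$ and each half of $E_j$, let $U$ and $V$ be the coordinate embeddings of $E_{j-1}$ and of that half. Put $q_j=5\min\{j^2,J\}$ and $\phi_j=\pi/(2q_j)<1/3$. Take the $q_j$ projectors with angle $\phi_j$ and $\alpha=0,\phi_j,\dots,(q_j-1)\phi_j$.

Together with the loader and the idle client, this makes at most $2+2^b+10J^2$ clients. None of them depends on $\eta$ or on the message.

**Algorithm 1** The recursive procedure Fill($j$)

```
if j = 0 then
    Read the next b bits of the message and apply their writer;
else
    Fill(j-1);  apply, in order, the movers into the first half of E_j;
    Fill(j-1);  apply, in order, the movers into the second half of E_j;
end if
```

**Algorithm 2** The schedule on the server

```
Input: a message of n signs; w_0 = 0.
Put all weight on the loader for floor(1/(eta*mu)) + 2 steps;
Run Fill(J), realizing each operation as in Proposition 2;
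Output: the current model.
```

**Remark 1.** *The movers carry each block out of the writers' reach before a writer is used again. Moves at high levels are rare, so they can afford many small turns. This keeps both the total loss of length and the average number of operations per block bounded.*

## 4 THEORETICAL ANALYSIS

Throughout, $N\ge2$ and $\log$ is the natural logarithm. We make the following assumptions.

- **(A1)** Each $f_i$ is $\mu$-strongly convex with $L$-Lipschitz gradient, where $0<\mu<L$.
- **(A2)** $\|\nabla f_i(w)\|\le D_w$ for all $i\in\{1,\dots,N\}$ and $w\in\mathcal P$, where $D_w>0$.
- **(A3)** $0<\eta\le1/L$ and $w_0\in\mathcal P$.

**Remark 2.** *Assumptions (A1) and (A2) are taken from LCO. Its primal step descends the augmented Lagrangian $f_0+\lambda^\top\sum_ix^{(i)}\nabla f_i+\Gamma\sum_ix^{(i)}f_i$, with $\|\lambda\|\le D_w/\mu$. With exact gradients and step size $\eta/\Gamma$, this is (2) plus a perturbation. If $\|\nabla f_0\|\le G$, the perturbation has norm at most $\eta(G+\kappa D_w)/\Gamma$. Since (2) contracts by the factor $1-\eta\mu$, those iterates stay within $(G+\kappa D_w)/(\Gamma\mu)$ of $\mathcal S$. Thus (2) isolates the influence of the coefficients and is exact as $\Gamma\to\infty$.*

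**Theorem 1.** *Under (A1)–(A3),*
$$\omega(\mathcal S)\le R\min\big\{\sqrt d,\;2\sqrt{\kappa\log N}\big\}.$$

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $\kappa\ge10$, $N\ge24(\log_2\kappa)^2$ and $d\ge4$. There are $N$ quadratic clients satisfying (A1) and (A2), for which $\mathcal P$ is a segment containing $w_0=0$, and a coordinate subspace $E\perp\mathcal P$ of dimension*
$$n\ge\tfrac18\min\{d,\kappa\log N\}.$$
*For every $\eta\in(0,1/L]$ there are numbers $\alpha_1,\dots,\alpha_n\ge cR/\sqrt n$ such that, for every $\sigma\in\{\pm1\}^n$, some schedule of at most $125/(\eta\mu)$ steps ends at a model with $E$-component*
$$(\sigma_1\alpha_1,\dots,\sigma_n\alpha_n).$$
*In particular, $\omega(\mathcal S)\ge c\sqrt{2/\pi}\,R\sqrt n$.*

In dimension $d\asymp\kappa\log N$, moving the coefficients therefore turns a segment into a set as wide, up to a constant, as the full ball of radius $R$. The next theorem identifies what this effect requires.

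**Theorem 3.** *Assume (A1)–(A3).*

1. *$\omega(\mathcal P)\le2R\sqrt{2\log N}$.*
2. *If $\|\nabla f_i(w)-\mu(w-w_0)\|\le D$ for all $i$ and all $w\in\mathcal S$, then $\omega(\mathcal S)\le(D/\mu)\sqrt{2\log N}$. The constant $\sqrt2$ cannot be reduced.*

**Remark 3.** *LCO introduces (A2) in place of the Lipschitz assumptions of earlier bi-level analyses. If the client gradients are bounded by $L_0$ on $\mathcal S$, then part 2 applies with $D=2L_0$. So the two kinds of assumption give the same order of width for fixed coefficients, but differ by a factor $\sqrt\kappa$ for moving coefficients.*

**Remark 4.** *The proof of Theorem 1 uses (A2) only at $w_0$. Any start with $\max_i\|\nabla f_i(w_0)\|\le D_w$ is covered by adding the client $\frac\mu2\|w-w_0\|^2$, which replaces $N$ by $N+1$.*

### 4.1 Proof Sketch of Theorems 1 and 3

We need to show that a choice among $N$ steps of length $O(\eta)$ adds only $O(\eta\sqrt{\log N})$ to the width, even though the steps are nonlinear. The following lemma does this.

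**Lemma 1** (Switching inequality, proved in Appendix A)**.** *Let $A$ be a nonempty set. For $i=1,\dots,N$, let $y_i,v_i:A\to\mathbb R^d$ and $c_i:A\to\mathbb R$ be bounded, and suppose that*
$$\langle y_i(a)-y_i(a'),\,v_i(a)-v_i(a')\rangle\ge0\qquad\text{for all }i,a,a'.$$
*Then for every $s>0$,*
$$\mathbb E\sup_{i,a}\big[\langle g,y_i(a)\rangle+c_i(a)\big]\le\mathbb E\sup_{i,a}\Big[\langle g,y_i(a)+v_i(a)\rangle+c_i(a)+\frac s2\|v_i(a)\|^2\Big]+\frac{\log N}s.$$

To prove it, we divide Gaussian space into cells according to the maximizer and translate each cell by $sv$. Cells belonging to the same client remain disjoint, so the translated cells have total Gaussian measure at most $N$.

When the steps are uniformly bounded, this gives Theorem 3 directly. Under (A2) alone, gradients on $\mathcal S$ can be much larger than $D_w$. However, a large gradient also pulls the iterate toward $w_0$. The potential
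$$\Phi(A)=\mathbb E\sup_{w\in A}\Big[\langle g,w\rangle+\frac\tau2\|w-w_0\|^2\Big]$$
uses this pull to pay for the term $\|v\|^2$, and yields Theorem 1.

### 4.2 Proof Sketch of Theorem 2

Each of the $2^J$ writes turns the loaded coordinate through an angle of order $2^{-J/2}$, so a constant fraction of that coordinate survives. Each block then passes once through every level and retains a fraction $\exp(-O(\sum_j1/q_j))=\Omega(1)$ of its length. There are $O(2^J)=O(\kappa)$ operations in all, so strong convexity costs only another constant factor. Appendix B gives the details.

## 5 VALIDATION RESULTS

Let $f_0(w)=\mathbb E\,\ell(w,z)$, where $\ell$ is integrable and each $\ell(\cdot,z)$ is $G$-Lipschitz on the ball of radius $R$ about $w_0$. This ball contains $\mathcal P$ and $\mathcal S$ by Lemma 3. The clients are fixed, and $\hat f_0$ is the average loss on $m$ independent validation samples. Define
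$$\operatorname{Gap}_m(A)=\mathbb E\sup_{w\in A}\big(f_0(w)-\hat f_0(w)\big),\qquad n_*=\min\{d,\kappa\log N\}.$$
The quantity $\operatorname{Gap}_m(\mathcal S)$ bounds the expected overfitting of every rule that selects a schedule and a stopping time from the validation data.

**Theorem 4** (proved in Appendix C)**.** *Under (A1)–(A3),*
$$\operatorname{Gap}_m(\mathcal S)\le6GR\min\{1,\sqrt{n_*/m}\}.$$
*Conversely, take the clients of Theorem 2 and any $\eta\in(0,1/L]$. There are a distribution and a loss as above, with $\ell$ nonnegative, convex, $(G/R)$-smooth and zero on $\mathcal P$, such that for all $m\ge1$,*
$$\operatorname{Gap}_m(\mathcal S)\ge c'GR\min\{1,\sqrt{n_*/m}\},$$
*where $c'>0$ is absolute. If $m\le n_*/64$, then with probability at least $1-1/e$ some $w\in\mathcal S$ has $\hat f_0(w)=0$ and $f_0(w)\ge c'GR$.*

In this example every fixed coefficient vector gives a perfect model. A schedule can match its validation loss while having constant excess risk.

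**Remark 5.** *A long inner loop removes the effect. After $K$ steps with the same $x$, the iterate is within $2Re^{-\eta\mu K}$ of $w^*(x)$. The gap over all such iterates is therefore at most $\operatorname{Gap}_m(\mathcal P)+4GRe^{-\eta\mu K}$.*

## 6 CONCLUSION

Under the client assumptions of LCO, the worst-case width of the set reachable by moving coefficients is $\Theta(R\sqrt{\min\{d,\kappa\log N\}})$. This holds at every step size $\eta\le1/L$, provided that $\kappa\ge10$, $d\ge4$ and $N\ge24(\log_2\kappa)^2$.

The lower bound uses a designed schedule, and its constant is very small and has not been optimized. We do not claim that hypergradient updates find that schedule. The case of very few clients also remains open. For $265\le N<24(\log_2\kappa)^2$, applying Theorem 2 with the smaller condition number $2^{\sqrt{N/24}}$ still stores $2^{\Omega(\sqrt N)}$ bits in high dimension, but we have no matching upper bound there.

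## REFERENCES

Anonymous. Local coefficient optimization in federated learning. Manuscript under double-blind review.

Fan Bao, Guoqiang Wu, Chongxuan Li, Jun Zhu, and Bo Zhang. Stability and generalization of bilevel programming in hyperparameter optimization. *NeurIPS*, 2021.

Jon L. Bentley and James B. Saxe. Decomposable searching problems I: Static-to-dynamic transformation. *Journal of Algorithms*, 1, 1980.

Rudrajit Das, Neel Patel, Meisam Razaviyayn, and Vahab Mirrokni. Less is more: Convergence benefits of fewer data weight updates over longer horizon. *arXiv:2602.19510*, 2026.

Vitaly Feldman. Generalization of ERM in stochastic convex optimization: The dimension strikes back. *NeurIPS*, 2016.

Anastasia Ivanova and Pierre Ablin. A challenge in reweighting data with bilevel optimization. arXiv preprint, 2023.

Eva Kopecká and Adam Paszkiewicz. Strange products of projections. *Israel Journal of Mathematics*, 2017. arXiv:1508.05029.

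Yishay Mansour, Mehryar Mohri, Jae Ro, Ananda Theertha Suresh, and Ke Wu. A theory of multiple-source adaptation with limited target labeled data. *AISTATS*, 2021.

George J. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Mathematical Journal*, 29, 1962.

Yurii Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

Sejun Park, Umut Şimşekli, and Murat A. Erdogdu. Generalization bounds for stochastic gradient descent via localized ε-covers. *arXiv:2209.08951*, 2022.

Sarah Sachs, Tim van Erven, Liam Hodgkinson, Rajiv Khanna, and Umut Şimşekli. Generalization guarantees via algorithm-dependent Rademacher complexity. *arXiv:2307.02501*, 2023.

Ilia Shumailov et al. Manipulating SGD with data ordering attacks. *NeurIPS*, 2021.

Ali Süleyman Üstünel and Moshe Zakai. *Transformation of Measure on Wiener Space*. Springer, 2000.

Roman Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

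Paul Vicol, Jonathan Lorraine, Fabian Pedregosa, David Duvenaud, and Roger Grosse. On implicit bias in overparameterized bilevel optimization. *arXiv:2212.14032*, 2022.

## A PROOF OF THE UPPER BOUNDS

*Proof of Lemma 1.* The pairs $(y_i(a),c_i(a))$ form a bounded subset of $\mathbb R^{d+1}$. The left side is therefore the supremum of its values over finite subfamilies. Passing to a subfamily cannot increase the right side. So it suffices to treat a finite family $(y_k,v_k,c_k)$ with client labels $i_k$. Among members with the same $y_k$, keep only one with the largest $c_k$. This does not change the left side.

Let $C_k$ be the set of $g$ for which $k$ is the unique maximizer of $\langle g,y_k\rangle+c_k$. Since the $y_k$ are distinct, these cells partition $\mathbb R^d$ up to a null set. For $k\ne l$, $g\in C_k$ and $g'\in C_l$,
$$\langle g,y_k-y_l\rangle>c_l-c_k>\langle g',y_k-y_l\rangle.$$
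If also $i_k=i_l$, the hypothesis gives
$$\langle(g+sv_k)-(g'+sv_l),\,y_k-y_l\rangle>0.$$
Hence the translates $C_k+sv_k$ with a common label are pairwise disjoint.

Let $(y,v,c)$ denote the member selected by $g$, and let $\varphi$ be the standard Gaussian density. Then
$$\mathbb E\exp\Big(-s\langle g,v\rangle-\frac{s^2}2\|v\|^2\Big)=\sum_k\int_{C_k}\varphi(g+sv_k)\,dg=\sum_k\int_{C_k+sv_k}\varphi\le N.$$
By Jensen's inequality,
$$\mathbb E\Big[\langle g,v\rangle+\frac s2\|v\|^2\Big]+\frac{\log N}s\ge0.$$
Add $\mathbb E[\langle g,y\rangle+c]$ to both sides, and bound the resulting integrand on the left by its maximum over the family. This is the claim. □

From now on, translate so that $w_0=0$. Put
$$\rho=1-\eta\mu\in(0,1),\qquad F_i(w)=\nabla f_i(w)-\mu w,\qquad T_i(w)=\rho w-\eta F_i(w).$$
A step of (2) is then $w\mapsto\sum_ix^{(i)}T_i(w)$. Note that $\eta(L-\mu)\le\rho$.

The map $F_i$ is the gradient of a convex $(L-\mu)$-smooth function. Writing $\Delta$ for differences between two points, cocoercivity (Nesterov, 2004, Theorem 2.1.5) states that
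$$\|\Delta F_i\|^2\le(L-\mu)\langle\Delta w,\Delta F_i\rangle. \tag{3}$$

**Lemma 2** (One step)**.** *Each $T_i$ is $\rho$-Lipschitz and satisfies $\langle\Delta T_i,\Delta F_i\rangle\ge0$. Moreover, for all $w$,*
$$\|T_i(w)\|^2+\frac\eta L\|F_i(w)\|^2\le\rho\|w\|^2+2(1-\rho)R^2. \tag{4}$$

*Proof.* Let $q=\langle\Delta w,\Delta F_i\rangle\ge0$. By (3),
$$\langle\Delta T_i,\Delta F_i\rangle\ge(\rho-\eta(L-\mu))q\ge0$$
and
$$\|\Delta T_i\|^2\le\rho^2\|\Delta w\|^2-2\rho\eta q+\eta^2(L-\mu)q\le\rho^2\|\Delta w\|^2-\rho\eta q.$$
This proves the first two claims.

Now take the two points to be $w$ and $0$. We have $\|F_i(0)\|\le D_w$ and $T_i(0)=-\eta F_i(0)$. Apply the inequality $\|a+b\|^2\le\|a\|^2/\theta+\|b\|^2/(1-\theta)$, first with $\theta=\rho$ and then with $\theta=1-\mu/L$:
$$\|T_i(w)\|^2\le\frac{\|\Delta T_i\|^2}\rho+\frac{\eta^2D_w^2}{\eta\mu}\le\rho\|w\|^2-\eta q+\frac{\eta D_w^2}\mu,$$
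$$\frac\eta L\|F_i(w)\|^2\le\frac{\eta\|\Delta F_i\|^2}{L-\mu}+\frac{\eta D_w^2}\mu\le\eta q+\frac{\eta D_w^2}\mu.$$
Adding these gives (4), because $\eta D_w^2/\mu=(1-\rho)R^2$. □

**Lemma 3** (Radius)**.** *Both $\mathcal P$ and $\mathcal S$ lie in the ball of radius $R$ about $w_0$. Also, $\omega(\mathcal S)=\lim_t\omega(\mathcal S_t)$.*

*Proof.* Strong convexity gives $\mu\|w^*(x)\|\le\|\sum_ix^{(i)}\nabla f_i(0)\|\le D_w$. If $\|w\|\le R$, then $\|T_i(w)\|\le\rho R+\eta D_w=R$, so the ball is invariant under (2).

Since $w_0\in\mathcal P$, a schedule can wait at $w_0$ for one step. Thus $\mathcal S_t\subseteq\mathcal S_{t+1}$, and monotone convergence gives the last claim. □

*Proof of Theorem 1.* Lemma 3 gives $\omega(\mathcal S)\le R\,\mathbb E\|g\|\le R\sqrt d$.

For the other bound, fix $\tau>0$ and use the potential $\Phi$ of Section 4.1. Its integrand is convex in $w$, so $\Phi(\mathcal S_{t+1})\le\Phi(\bigcup_iT_i(\mathcal S_t))$. Apply Lemma 1 on $A=\mathcal S_t$ with
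$$y_i=T_i,\qquad v_i=\eta F_i,\qquad c_i=\frac\tau2\|T_i\|^2,\qquad s=\frac\tau{\eta L}.$$
Lemma 2 supplies its hypothesis. Since $y_i(w)+v_i(w)=\rho w$, inequality (4) gives
$$\begin{aligned}\Phi(\mathcal S_{t+1})&\le\mathbb E\sup_{i,\,w\in\mathcal S_t}\Big[\rho\langle g,w\rangle+\frac\tau2\Big(\|T_i(w)\|^2+\frac\eta L\|F_i(w)\|^2\Big)\Big]+\frac{\eta L\log N}\tau\\&\le\rho\,\Phi(\mathcal S_t)+(1-\rho)\Big(\tau R^2+\frac{\kappa\log N}\tau\Big).\end{aligned}$$
Take $\tau=\sqrt{\kappa\log N}/R$. As $\Phi(\mathcal S_0)=0$, induction gives $\omega(\mathcal S_t)\le\Phi(\mathcal S_t)\le2R\sqrt{\kappa\log N}$. Lemma 3 completes the proof. □

*Proof of Theorem 3.* Let $A$ be a bounded set on which $\|F_i\|\le D$ for all $i$. Let $A^+$ be the set reachable from $A$ in one step. Apply Lemma 1 with $y_i=T_i$, $v_i=\eta F_i$ and $c_i=0$, and optimize over $s$. This gives
$$\omega(A^+)\le\rho\,\omega(A)+\eta D\sqrt{2\log N}. \tag{5}$$

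For part 1, we have $\mathcal P\subseteq\mathcal P^+$, and $\|F_i\|\le D_w+\mu R=2D_w$ on $\mathcal P$. Rearranging (5) gives the bound. For part 2, iterate (5) from $\mathcal S_0$ and use Lemma 3.

For sharpness, take $f_i(w)=\frac\mu2\|w\|^2-D\langle e_i,w\rangle$ for $i<N$, and $f_N(w)=\frac\mu2\|w\|^2$. The closure of $\mathcal S$ is $(D/\mu)\operatorname{conv}\{0,e_1,\dots,e_{N-1}\}$. Its width is $(1-o(1))(D/\mu)\sqrt{2\log N}$ as $N\to\infty$. □

## B PROOF OF THE LOWER BOUND

Put $h=\eta\mu\le1/10$. We repeatedly use $1-u\ge e^{-4u/3}$ for $0\le u\le1/3$.

*Proof of Proposition 1.* The displayed $3\times3$ and $2\times2$ matrices have eigenvalues $3,\,3\pm\sqrt2$ and $2,\,4$. Hence every Hessian has spectrum in $[\mu,L]$.

All the Hessians map $e_1$ to $\mu(3e_1-e_2)$, so the vector $a=H_ip_1$ does not depend on $i$. Its norm is $\sqrt{10}\,\mu R/4\le D_w$. At $w=x^{(1)}p_1$, the loader has gradient $(x^{(1)}-1)a$ and every other client has gradient $x^{(1)}a$. Their weighted sum is zero. Thus $w^*(x)=x^{(1)}p_1$, and the gradient bound follows.

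Loader steps from $0$ stay in $\operatorname{span}(e_1,e_2,e_3)$. On this space, $I-\eta H_1=(1-3h)I+hB$, where $B$ is the adjacency matrix of the path on three vertices. After $k$ steps, the third coordinate is
$$\frac R4\Big[\big((1-3h)I+hB\big)^k\Big]_{31}\ge\frac R4\binom k2h^2(1-3h)^{k-2},$$
because all entries are nonnegative and $(B^2)_{31}=1$. For $k=\lfloor1/h\rfloor+2$, we have $\binom k2h^2\ge\frac12$ and $(1-3h)^{k-2}\ge e^{-4}$. □

*Proof of Proposition 2.* Give weight $\theta$ to client $Q$ and weight $1-\theta$ to the idle client. One step acts on $Y$ as
$$(1-h)(I-\theta\beta Q),\qquad\beta=\frac{\eta(L-\mu)}{1-h}\in[0.9\,\eta L,\,1].$$
For $k=\lceil1/(\eta L)\rceil$ we have $(1-\beta)^k\le e^{-0.9}<\frac12$. So some $\theta\in(0,1)$ satisfies $(1-\theta\beta)^k=\frac12$. Then $k$ steps act as $\gamma(I-Q/2)$ with $\gamma=(1-h)^k$. Finally, $kh\le2/\kappa$ gives $\gamma\ge e^{-3/\kappa}$. □

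*Proof of Proposition 3.* Define
$$c=c(\phi)=\frac{3\cos\phi+\sqrt{1-9\sin^2\phi}}4.$$
Then $2c^2-3c\cos\phi+1=0$. Using $\cos\phi\ge1-\phi^2/2$ and $\sqrt{1-9\sin^2\phi}\ge1-9\phi^2$, we obtain $1\ge c\ge1-3\phi^2\ge e^{-4\phi^2}$.

Let $Z=U_\alpha-cU_{\alpha+\phi}$ and $\zeta=1-2c\cos\phi+c^2\ge\sin^2\phi>0$. Since $U_\alpha^\top U_{\alpha'}=\cos(\alpha-\alpha')I$,
$$Z^\top Z=\zeta I,\qquad Z^\top U_\alpha=(1-c\cos\phi)I=2\zeta I.$$
The last equality is the quadratic equation for $c$. Therefore $Q=ZZ^\top/\zeta$ is an orthogonal projector with the required range, and
$$(I-Q/2)U_\alpha=U_\alpha-Z=cU_{\alpha+\phi}.\qquad\square$$

*Proof of Theorem 2.*

**Parameters.** Let $J_{\max}=\lfloor\log_2\kappa\rfloor$ and $b_{\max}=\lfloor\log_2(N/2)\rfloor$. For $J\le J_{\max}$ and $b\le b_{\max}$, we have $2+10J^2\le N/2$ and $2^b\le N/2$. The construction thus uses at most $N$ clients, and we add idle copies to reach $N$.

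The sequence $1,2,\dots,b_{\max},2b_{\max},4b_{\max},\dots,2^{J_{\max}}b_{\max}$ consists of admissible values $2^Jb$. Consecutive terms have ratio at most $2$, and the last term is at least $\frac14\kappa\log N$. Let $n=2^Jb$ be the largest term with $2n+2\le d$. If it is not the last term, then $4n+2>d$, so $n\ge d/8$. In both cases $n$ has the required size. Set $E=E_J$. Proposition 1 gives (A1), (A2) and the description of $\mathcal P$.

**Single operations.** All maps on $Y$ after loading are linear, so we may omit the scalar $\gamma$ and restore it at the end.

Suppose $E_0$ is empty and the $e_3$-coordinate is $y$. By Proposition 3, the writer for a block $\sigma\in\{\pm1\}^b$ replaces $ye_3$ by
$$y'\Big(e_3+\tan\phi_0\,\frac\sigma{\sqrt b}\Big),\qquad y'=y\,c(\phi_0)\cos\phi_0\ge ye^{-5\phi_0^2}.$$
It leaves the other registers unchanged. During $2^J$ writes we therefore always have $y'\ge e^{-5/9}y_0$. Each written coordinate has the prescribed sign and magnitude at least
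$$e^{-5/9}y_0\frac{\phi_0}{\sqrt b}=\frac{e^{-5/9}y_0}{3\sqrt n}.$$

Suppose next that the target half of $E_j$ is empty. Its movers, applied in order, replace the content $Uu$ of $E_{j-1}$ by $c(\phi_j)^{q_j}Vu$. They leave $E_{j-1}$ empty and change no coordinate outside these two blocks. The factor satisfies
$$c(\phi_j)^{q_j}\ge e^{-4q_j\phi_j^2}=e^{-\pi^2/q_j}.$$

**Recursion.** Suppose Fill($j$) starts with $E_0,\dots,E_j$ empty. By induction on $j$, it ends with $E_0,\dots,E_{j-1}$ empty, the next $2^j$ blocks stored in order in $E_j$, and all higher registers unchanged. In particular, every write and every move finds its target empty.

Each block is moved once at each level. Since $\sum_{j=1}^J1/q_j\le\frac15(\pi^2/6+1)$, the moves multiply it by at least $e^{-6}$ in total. None of these factors depends on the message.

**Time.** The number of operations is
$$2^J+\sum_{j=1}^J2^{J-j+1}q_j\le2^J\Big(1+10\sum_{j\ge1}j^22^{-j}\Big)=61\cdot2^J\le61\kappa.$$
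Restoring $\gamma$ therefore multiplies the result by at least $e^{-183}$. The final magnitudes $\alpha_k$ do not depend on the message, and they satisfy
$$\alpha_k\ge e^{-183}e^{-6}\,\frac{e^{-5/9}}{3\sqrt n}\cdot\frac{e^{-4}R}8=:\frac{cR}{\sqrt n}.$$
The number of steps is at most $1/h+2+61\kappa\cdot2/(\eta L)\le125/h$.

**Width.** By Jensen's inequality, orthogonal projection onto $E$ cannot increase Gaussian width. Hence
$$\omega(\mathcal S)\ge\mathbb E\sum_{k=1}^n\alpha_k|g_k|\ge c\sqrt{2/\pi}\,R\sqrt n.\qquad\square$$

## C PROOF OF THE VALIDATION RESULTS

We use the Sudakov–Fernique inequality (Vershynin, 2018, Theorem 7.2.11). It states that if two centered Gaussian processes satisfy $\mathbb E(X_w-X_{w'})^2\le\mathbb E(X'_w-X'_{w'})^2$ for all $w,w'$, then $\mathbb E\sup_wX_w\le\mathbb E\sup_wX'_w$.

*Proof of Theorem 4.*

**Upper bound.** Let $\xi_1,\dots,\xi_m$ be independent standard Gaussians. Symmetrization, followed by Jensen's inequality with $\mathbb E|\xi_j|=\sqrt{2/\pi}$, gives
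$$\operatorname{Gap}_m(\mathcal S)\le\frac{\sqrt{2\pi}}m\,\mathbb E\sup_{w\in\mathcal S}\sum_{j=1}^m\xi_j\ell(w,z_j).$$
Given the samples, this process has squared increments at most $mG^2\|w-w'\|^2$. Comparison with $G\sqrt m\langle g,w\rangle$ and Theorem 1 yield
$$\operatorname{Gap}_m(\mathcal S)\le\sqrt{2\pi}\,\frac{G\,\omega(\mathcal S)}{\sqrt m}\le6GR\sqrt{n_*/m}.$$
The function $f_0-\hat f_0$ is $2G$-Lipschitz on the ball and has mean zero at $w_0$. Hence the gap is also at most $2GR$.

**The loss.** By Hoeffding's inequality, a Hamming ball of radius $n/4$ contains at most a fraction $e^{-n/8}$ of $\{\pm1\}^n$. Greedy selection therefore gives a set $\mathcal C$ of $M\ge e^{n/8}$ sign vectors with pairwise distances at least $n/4$.

Let $u_\sigma=(\sigma_k\alpha_k)_k\in E$. These vectors have a common norm $\nu\in[cR,R]$. Put $a=c^2R^2/2<\nu^2$. For distinct $\sigma,\sigma'\in\mathcal C$,
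$$\langle u_\sigma,u_{\sigma'}\rangle\le\nu^2-a. \tag{6}$$
Let $z=(z_\sigma)_{\sigma\in\mathcal C}$ consist of independent fair bits, and let $\Pi$ be the orthogonal projection onto $E$. Define
$$K_z=\{u\in E:\langle u_\sigma,u\rangle\le\nu^2-a\text{ whenever }z_\sigma=1\},\qquad\ell(w,z)=\frac G{2R}\operatorname{dist}(\Pi w,K_z)^2.$$
The set $K_z$ is closed and convex and contains $0$. So $\ell(\cdot,z)$ is convex, $(G/R)$-smooth, $G$-Lipschitz on the ball of radius $R$, and zero on $\mathcal P$.

If $z_\sigma=0$, then $u_\sigma\in K_z$ by (6). If $z_\sigma=1$, the projection of $u_\sigma$ onto its own constraint is $(1-a/\nu^2)u_\sigma$. This point lies on the segment $[0,u_\sigma]$ and therefore satisfies all the other constraints. The distance to $K_z$ is thus exactly $a/\nu$.

Choose $w_\sigma\in\mathcal S$ with $\Pi w_\sigma=u_\sigma$, as Theorem 2 permits. We have shown that
$$\ell(w_\sigma,z)=\delta z_\sigma,\qquad\delta=\frac{Ga^2}{2R\nu^2}\ge\frac{c^4}8GR.$$

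**Few samples.** If $m\le n_*/64$, then $m\le n/8$ and $2^m\le M$. With probability $1-(1-2^{-m})^M\ge1-1/e$, some $\sigma$ has $z_\sigma=0$ in all $m$ samples. For that $\sigma$, $\hat f_0(w_\sigma)=0$ and $f_0(w_\sigma)=\delta/2$.

**All sample sizes.** The gap is $0$ at $w_0$. At $w_\sigma$ it equals $\delta X_\sigma/(2m)$, where the $X_\sigma$ are independent sums of $m$ fair signs. Let $r=\min\{m,\log M\}$, so that $r\ge\min\{m,n_*\}/64$. It suffices to show that $\mathbb E\max_\sigma(X_\sigma)_+$ is at least an absolute constant times $\sqrt{mr}$.

If $r<5$, this follows from Khintchine's inequality $\mathbb E|X_\sigma|\ge\sqrt{m/2}$. Otherwise, set $t=\sqrt{r/m}\le1$. The Paley–Zygmund inequality gives
$$\mathbb P\Big(e^{tX_\sigma}\ge\tfrac12\cosh^mt\Big)\ge\tfrac14(1+\tanh^2t)^{-m}\ge\tfrac14e^{-r}\ge\frac1{4M}.$$
Since $\log\cosh t\ge t^2/3$ on $[0,1]$, this event implies
$$X_\sigma\ge\frac{r/3-\log2}t\ge\frac{\sqrt{mr}}6.$$
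By independence, it occurs for some $\sigma$ with probability at least $1-e^{-1/4}$. This proves the lower bound. □
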